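\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert_\infty}

\title{\textbf{A Converse to Osgood's Theorem and the\\ Embedding of Homeomorphisms in Neural ODEs}}
\author{Claude}
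\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Osgood's theorem, a vector field whose modulus of continuity $\omega$ satisfies $\int_0^1\dd r/\omega(r)=\infty$ generates a flow of homeomorphisms. We prove the converse in every dimension $n\neq4$: every orientation-preserving homeomorphism of $\R^n$, however irregular, is exactly the time-one map of a time-dependent Osgood vector field. On an arbitrary open set, the maps that can be embedded in a neural ODE in this way are those isotopic to the inclusion. The converse also holds uniformly. Homeomorphisms supported in a ball can be embedded with a common Osgood bound if and only if they and their inverses are equicontinuous. In particular, one Osgood modulus suffices for all compactly supported bi-H\"older homeomorphisms. The converse fails in dimension four, while augmented neural ODEs with Osgood vector fields embed all continuous maps in all dimensions.
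\end{abstract}

\section{Introduction}

A deep residual network applies many small updates to its input. Its continuous counterpart, the neural ordinary differential equation (neural ODE) \cite{Chen}, sends an input $x$ to the value $h_x(1)$ of the solution of
\begin{equation}\label{eq:IVP}
\frac{\dd h}{\dd t}=f(t,h(t)),\qquad h(0)=x. \tag{IVP}
\end{equation}
A map $\Psi$ is \emph{embedded} in the neural ODE if $\Psi(x)=h_x(1)$ for all inputs $x$.

Kuehn and Kuntz \cite{KK} study exact embeddings in a framework that allows non-smooth vector fields. One of their examples embeds $x\mapsto x^3$ by means of $f(h)=\ln(3)\,h\ln|h|$. No Lipschitz field can do this. The field does, however, satisfy the classical uniqueness condition of Osgood \cite{Osgood}:
\begin{equation}\label{eq:osgood}
|f(t,x)-f(t,y)|\le M\,\omega(|x-y|),\qquad \int_0^1\frac{\dd r}{\omega(r)}=\infty .
\end{equation}
This is considerably more than uniqueness. Condition \eqref{eq:osgood} can be checked without solving the equation, survives Lipschitz perturbations of $f$, and provides stability estimates. It also gives uniqueness of signed solutions of the continuity equation \cite{AB}. We ask how far the example extends:
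\begin{itemize}
\item[(Q1)] Which maps can be embedded by an Osgood vector field?
\item[(Q2)] Which families of maps can be embedded with one Osgood bound?
\item[(Q3)] Are augmented architectures still universal if their vector fields must be Osgood?
\end{itemize}
The sum of two Osgood moduli need not be Osgood. It is therefore not even clear in advance that the maps in (Q1) are closed under composition.

\subsection*{Related Work}

\paragraph{Embedding and approximation by neural ODEs.}
Topological obstructions, and their removal by augmentation, are discussed in \cite{Dupont,Zhang,KK}. In \cite{KK}, any continuous $\Psi$ from $\R^n$ to $\R^q$ is embedded in dimension $n+q$ by a field which is as irregular as $\Psi$. Without augmentation, diffeomorphisms can be approximated on compact sets \cite{Teshima,CaiTai}. Such results do not yield exact embeddings, since the approximating vector fields need not converge.

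\paragraph{Time-one maps of non-smooth vector fields.}
Exact descriptions are known when the target map has some regularity. Examples are Sobolev diffeomorphisms above the $C^1$ threshold \cite{BV}, and planar quasiconformal maps, which are generated by log-Lipschitz fields \cite{Reimann}. The relation between the modulus of an Osgood field and that of its flow is studied in \cite{Kelliher}. We are not aware of a result that produces an Osgood field from an arbitrary homeomorphism of $\R^n$.

\paragraph{Topological and multiscale tools.}
We rely on the fragmentation theorem of Edwards and Kirby \cite{EK} and on smoothing theory \cite{Munkres,Connell,Mueller,KS}. Fragmenting over a boundedly colored cover by small balls, and then shrinking the balls by conjugation, is a device used by Mann \cite{Mann} for automatic continuity. Simultaneous motion on many scales is used by Colombo and Kumar \cite{CK} to obtain non-uniqueness for non-Osgood moduli. Our alternation between two factors is modeled on the proof of Erd\H{o}s that every real number is a sum of two Liouville numbers \cite{Erdos}.

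\subsection*{Our Contributions}

\paragraph{A converse to Osgood's theorem.}
For $n\ne4$, Theorem~\ref{th:main} shows that isotopy is the only obstruction in (Q1), and Theorem~\ref{th:family} shows that equicontinuity is the only obstruction in (Q2) for maps supported in a ball. Theorem~\ref{th:augmented} answers (Q3) affirmatively in all dimensions.

\paragraph{Superposition of corrections.}
We construct the vector field and its modulus together, through infinitely many corrections. The durations of these corrections are not summable, so each has to run on top of the earlier ones. The central estimate, Proposition~\ref{prop:correction}, bounds the seminorm of a correction independently of how strongly the earlier flow distorts space.

\subsection*{Structure of the Paper}
Section~\ref{sec:overview} contains the setting and the results. Section~\ref{sec:correction} constructs one correction, and Section~\ref{sec:modulus} iterates it. Section~\ref{sec:open} treats open domains and dimension four.

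\section{Overview and Results}\label{sec:overview}

Let $\X\subset\R^n$ be open. As in \cite{KK}, a neural ODE in dimension $m$ is a map $\Phi(x)=\tilde\lambda(h_{\lambda(x)}(1))$ on $\X$, where $\lambda,\tilde\lambda$ are affine and $f$ is defined on an open set $\Omega\subset\R\times\R^m$. It is \emph{basic non-augmented} if $m=n$ and both layers are the identity. The largest class of vector fields that we consider is the following.

\begin{assumption}\label{ass}
The field $f$ is measurable in $t$, continuous in $h$, and locally bounded by an integrable function of $t$. The solutions starting in $\lambda(\X)$ exist on $[0,1]$, are unique, and do not meet.
\end{assumption}

Under this assumption, $h_x(t)$ is jointly continuous in $(t,x)$ \cite[Chapter~2]{CL}. We also use the standard stability property of unique solutions. Let $f_j,f$ be compactly supported Carath\'eodory fields with $\int_0^1\norm{f_j(t,\cdot)-f(t,\cdot)}\dd t\to0$, and suppose that $f$ has a unique solution from each point of a compact set $K$. Then the solutions of $f_j$ converge to those of $f$ uniformly on $[0,1]\times K$. Indeed, they are equicontinuous in $t$, and every limit solves the integral equation for $f$.

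\begin{definition}[Osgood Vector Field]
A \emph{modulus} is a continuous non-decreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(0+)=0$ and $r/\omega(r)$ is non-decreasing. It is \emph{Osgood} if $\int_0^1\dd r/\omega(r)=\infty$. With $z=(t,x)$, put
\[
[f]_\omega=\sup_{0<|z-z'|\le1}\frac{|f(z)-f(z')|}{\omega(|z-z'|)} .
\]
We write $f\in C^\omega_{\rm loc}$ if this seminorm is finite on a neighborhood of each point of the domain. If $\omega$ is Osgood, we call such an $f$ an \emph{Osgood vector field}.
\end{definition}

We require the modulus jointly in time and space, which is stronger than \eqref{eq:osgood}. For $k\in\mathbb N$, the field $kf(kt,x)$ has seminorm at most $k^2[f]_\omega$. Hence finitely many fields with the \emph{same} modulus, each vanishing for $t\notin(0,1)$, can be concatenated within $[0,1]$.

Let $J(r)=\int_r^1\dd s/\omega(s)$. As long as the distance $r(t)$ between two solutions lies in $(0,1]$, it satisfies Osgood's inequality
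\begin{equation}\label{eq:ineq}
\Big|\frac{\dd}{\dd t}J(r(t))\Big|\le[f]_\omega .
\end{equation}

Throughout, $\omega_0$ is an arbitrary, fixed \emph{non}-Osgood modulus. All Osgood moduli that we construct lie below $\omega_0$. With $\omega_0(r)=r(2+\ln(1/r))^2$, for instance, all our vector fields are locally H\"older continuous of every exponent less than one.

\subsection{Basic Non-Augmented Neural ODEs}

A map $\Psi:\X\to\R^n$ is \emph{isotopic to the inclusion} if there is a continuous $H:[0,1]\times\X\to\R^n$ such that $H_0$ is the inclusion, $H_1=\Psi$, and every $H_t$ is injective.

\begin{theorem}[Converse of Osgood's Theorem]\label{th:main}
Let $n\neq4$ and $\Psi\in C^0(\X,\R^n)$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Psi$ is isotopic to the inclusion.
\item[(b)] $\Psi$ is the time-one map of a vector field satisfying Assumption~\ref{ass}.
\item[(c)] $\Psi$ is the time-one map of some $f\in C^\omega_{\rm loc}$, for some Osgood modulus $\omega\le\omega_0$.
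\end{enumerate}
For $\X=\R^n$, they hold if and only if $\Psi$ is injective and preserves orientation. If $\Psi$ is isotopic to the identity through homeomorphisms of $\X$, the field in (c) can be chosen on $\R\times\X$ and zero for $t\notin(0,1)$.
\end{theorem}

The modulus has to depend on the map.

\begin{example}
Given an Osgood modulus $\omega$, let $\Psi$ be the radial homeomorphism with $J(|\Psi(x)|)=J(|x|)/2$ for $0<|x|\le1$, which is the identity elsewhere. As $J(0+)=\infty$, inequality \eqref{eq:ineq} for the solutions starting at $0$ and at a small $x$ shows that no $f\in C^\omega_{\rm loc}$ embeds $\Psi$.
\end{example}

For maps supported in a ball, $\omega$ needs to depend only on the moduli of continuity of $\Psi$ and $\Psi^{-1}$. This answers (Q2).

\begin{theorem}[Uniform Converse]\label{th:family}
Let $n\ne4$ and let $\mathcal S$ be a set of homeomorphisms of $\R^n$ supported in a common ball. The following are equivalent.
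\begin{enumerate}
\item[(a)] The members of $\mathcal S$ and their inverses form an equicontinuous family.
\item[(b)] There are an Osgood modulus $\omega\le\omega_0$ and $M<\infty$ such that every $\Psi\in\mathcal S$ is the time-one map of a compactly supported field with $[f]_\omega\le M$.
\end{enumerate}
One modulus $\omega$ can be chosen for countably many such sets. In particular, a single Osgood modulus embeds all compactly supported homeomorphisms of $\R^n$ that are H\"older continuous with H\"older continuous inverse, whatever the exponents.
\end{theorem}

The last class contains all compactly supported bi-Lipschitz and quasiconformal homeomorphisms. Both theorems fail for $n=4$, by the known failure of smooth approximation in that dimension (cf.\ \cite{DS,Mueller}).

\begin{proposition}[Dimension Four]\label{prop:four}
Every non-empty open $\X\subset\R^4$ has a homeomorphism, supported in a ball and isotopic to the identity, which is not the time-one map of any field satisfying Assumption~\ref{ass}.
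\end{proposition}

\subsection{Augmented Neural ODEs}

The universal embedding theorem of \cite{KK} holds with Osgood fields, in the same dimension and without exceptions.

\begin{theorem}[Universal Embedding]\label{th:augmented}
For all $n,q\geq1$, every $\Psi\in C^0(\X,\R^q)$ can be embedded in a neural ODE in dimension $n+q$ with $f\in C^\omega_{\rm loc}$, for some Osgood modulus $\omega\le\omega_0$.
\end{theorem}

Since the modulus also controls the time variable, we obtain autonomous suspension flows.

\begin{corollary}[Osgood Suspension]
Let $n\ne4$ and let $\Psi$ be isotopic to the identity through homeomorphisms of $\X$. There is an autonomous Osgood field on $\X\times(\mathbb C\setminus\{0\})\subset\R^{n+2}$ with $h_{(x,1)}(k)=(\Psi^k(x),1)$ for all $x\in\X$ and $k\in\mathbb Z$.
\end{corollary}

\begin{proof}
Extend the field of Theorem~\ref{th:main} from $[0,1]$ periodically in $t$, and consider the system $\dot x=f(\arg(\zeta)/2\pi,x)$, $\dot\zeta=2\pi i\zeta$.
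\end{proof}

\section{Small Corrections of a Smooth Flow}\label{sec:correction}

For $K\subset\R^n$, let $K^\eta$ be its closed $\eta$-neighborhood. Let $\F(K)$ be the set of smooth fields on $\R\times\R^n$ with compact support in $(0,1)\times K$, and let $\phi^f$ be the time-one map of $f$. Recall that the homeomorphisms supported in a fixed compact set form a topological group under uniform convergence.

\subsection{Fragmentation and Smoothing}

We call a group $\GG$ \emph{admissible} if it is of one of two types:
\begin{enumerate}
\item[(I)] all compactly supported homeomorphisms of $\R^n$, where $n\neq4$;
\item[(II)] those compactly supported homeomorphisms of $\R^n$ that change only one prescribed coordinate, where $n$ is arbitrary.
\end{enumerate}
Type (II) is needed only for Theorem~\ref{th:augmented}.

\begin{lemma}\label{lem:top}
Every admissible group $\GG$ has the following properties.
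\begin{enumerate}
\item[(F)] If open sets $E_1,\dots,E_N$ cover a compact set $K$, there is $\delta>0$ such that every $e\in\GG$ supported in $K$ with $\norm{e-\id}<\delta$ is a product $e_1\circ\dots\circ e_N$, with $e_l\in\GG$ supported in $E_l$.
\item[(S)] Every $e\in\GG$ supported in an open ball $B$ is a uniform limit of maps $\phi^f\in\GG$ with $f\in\F(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For type (I), (F) is the fragmentation theorem \cite[Theorem~5.1 and proof of Corollary~1.3]{EK}; see also \cite[Proposition~2.3]{Mann} and \cite[Section~5]{Mueller}. For $n\ne4$, a homeomorphism compactly supported in $B$ is a uniform limit of diffeomorphisms $u$ compactly supported in $B$; see \cite{Munkres} for $n\le3$, and \cite{Connell} and \cite[Lemma~2]{Mueller} for $n\ge5$. Center $B$ at the origin and put $u_s(x)=su(x/s)$. The smooth path $u\circ u_s^{-1}$, $0<s\le1$, equals the identity at $s=1$ and tends uniformly to $u$ as $s\to0$. This proves (S).

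For type (II), write $e(x)=x+u(x)\mathbf e_k$, where $x_k+u(x)$ is strictly increasing in $x_k$. If $\sigma\ge0$ is $\frac12$-Lipschitz, the truncation
\begin{equation}\label{eq:trunc}
x\mapsto x+\operatorname{median}\{-\sigma(x),u(x),\sigma(x)\}\,\mathbf e_k
\end{equation}
is again a homeomorphism, because a median of strictly increasing functions is strictly increasing. Choose $\psi_l\ge0$ compactly supported in $E_l$, and $\delta>0$, such that $\sum\Lip(\psi_l)\le\frac12$ and $\sum\psi_l\ge\delta$ on $K$. Let $g_l$ be the truncation with $\sigma=\psi_1+\dots+\psi_l$. Then $g_0=\id$ and $g_N=e$, and the factors $e_l=g_{l-1}^{-1}\circ g_l$ give (F). For (S), mollify $u$, which makes the $x_k$-derivative of $x_k+u$ positive, and interpolate linearly with the identity.
\end{proof}

\subsection{Moves Carried by a Flow}

Put $N=(5n)^n$ and fix a non-Osgood modulus $\omega$. The function $P(r)=r/\omega(r)$ is at most $\int_0^r\dd s/\omega(s)$, so $P(0+)=0$. For $0<\alpha<1$, define a smaller non-Osgood modulus $\tilde\omega$ by
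\begin{equation}\label{eq:tilde}
\frac1{\tilde\omega(r)}=\frac1{\omega(r)}+\frac{\alpha r^{\alpha-1}}{32N},\qquad \tilde P(r)=\frac r{\tilde\omega(r)}.
\end{equation}
The new term has integral $1/(32N)$ over $(0,1]$ for every $\alpha$. Nevertheless, it hardly affects a given smooth field $f$ when $\alpha$ is small:
\begin{equation}\label{eq:invisible}
\tilde P\le P+\alpha,\qquad [f]_{\tilde\omega}\le[f]_\omega+\alpha\Lip(f).
\end{equation}
Lipschitz constants of vector fields always refer to $(t,x)$.

Fix $f\in\F(\R^n)$ with flow $\phi_t$. Let $\Lambda\ge1$ bound $\Lip(f)$, $|D\phi_t|$, $|(D\phi_t)^{-1}|$ and $|D^2\phi_t|$, and put
\[
\Gamma=3+2\norm f .
\]
If $w\in\F(\R^n)$ has flow $S_t$, then $\phi_t\circ S_t$ is the flow of $f+v$, where the \emph{carried field} $v$ is defined by
\begin{equation}\label{eq:carried}
v(t,\phi_t(x))=D\phi_t(x)\,w(t,x).
\end{equation}

A \emph{profile} is a field $W\in\F(B(0,1))$. Its \emph{weight} is
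\[
\theta(W)=\max\Big\{1,\ \sup|A\,DW(t,x)A^{-1}|\Big\},
\]
where the supremum runs over all $(t,x)$ and all matrices with $|A|,|A^{-1}|\le\Lambda$. The \emph{move} with profile $W$, center $c$, radius $\rho$ and starting time $t_0$ is the field
\begin{equation}\label{eq:move}
w(t,x)=\frac\rho\tau\,W\Big(\frac{t-t_0}\tau,\frac{x-c}\rho\Big),\qquad\text{with duration }\tau=\theta(W)\,\tilde P(\Lambda\rho).
\end{equation}
Its flow performs the copy of $\phi^W$ rescaled to $B(c,\rho)$. The reversed profile $-W(1-t,x)$ has the same weight and performs the inverse map.

\begin{lemma}\label{lem:move}
For each profile $W$ there is $\rho_0(W)\in(0,1/\Lambda]$, independent of $\alpha$, such that the carried field of every move with profile $W$ and radius $\rho\le\rho_0(W)$ satisfies
\[
\norm v\le\Gamma\,\omega(\Lambda\rho),\qquad [v]_{\tilde\omega}\le2\Gamma .
\]
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:carried} gives
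\[
Dv=\big(D\phi_t\,Dw+D^2\phi_t[w,\cdot]\big)(D\phi_t)^{-1},\qquad
\partial_tv=Df\,v-Dv\,f+D\phi_t\,\partial_tw .
\]
Let $C$ bound $|W|$ and $|\partial_tW|$, and write $\theta=\theta(W)$. Since $\Lambda\rho/\tau\le\omega(\Lambda\rho)$, we obtain
\[
|Dv|\le\frac{\theta+\Lambda^2C\rho}\tau,\qquad
|\partial_tv|\le\norm f|Dv|+\frac{\Lambda^2C\rho+C\omega(\Lambda\rho)}\tau .
\]
Choose $\rho_0$ with $\Lambda^2C\rho_0+C\omega(\Lambda\rho_0)\le1$, and put $R=\Lambda\rho$. Then $\Lip(v)\le\Gamma\theta/\tau=\Gamma/\tilde P(R)$. Each $v(t,\cdot)$ is supported in a ball of radius $R$, so $\norm v\le R\Lip(v)\le\Gamma\tilde\omega(R)$. The bound on $[v]_{\tilde\omega}$ follows from the Lipschitz bound at distances up to $R$, and from the supremum bound at larger distances.
\end{proof}

The distortion $\Lambda$ can still make the weight, and hence the duration, large. We avoid this by using homotheties, whose derivatives commute with every matrix. Put $\gamma=\exp(-2\Lambda^2)$. Choose a smooth $\chi:[0,\infty)\to[0,1]$, supported in $[0,1)$, with $\chi=1$ on $[0,\gamma]$ and $r|\chi'(r)|\le\Lambda^{-2}$. Choose a smooth $\beta:\R\to[0,1]$, supported in $(0,1)$, with integral $\ln2$. The profile
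\[
W_1(t,x)=-\beta(t)\chi(|x|)\,x
\]
has time-one map $x\mapsto x/2$ on $B(0,\gamma)$. Its derivative $DW_1$ is the scalar matrix $-\beta\chi I$ plus a matrix of norm at most $\Lambda^{-2}$. Therefore
\begin{equation}\label{eq:two}
\theta(W_1)\le2 .
\end{equation}
We also fix any profile $W_0$ whose time-one map is $x\mapsto\gamma x$ on $B(0,\frac12)$.

\subsection{The Correction Step}

\begin{proposition}\label{prop:correction}
Let $\GG$ be admissible, $\omega$ non-Osgood, $K$ compact, $f\in\F(K)$ and $0<\eta<1$. There are $\delta,\alpha_*\in(0,\eta]$ with the following property. Let $0<\alpha\le\alpha_*$, and let $e\in\GG$ be supported in $K$ with $\norm{e-\id}<\delta$. Then there are maps $u\in\GG$ arbitrarily close to $e$, and fields $g\in\F(K^\eta)$, such that
\[
\phi^g=\phi^f\circ u,\qquad \norm{g-f}\le\eta,\qquad [g]_{\tilde\omega}\le\max\{[f]_\omega,\,4\Gamma\}+\eta .
\]
\end{proposition}

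\begin{proof}
\emph{Choice of constants.} Choose $r_0\in(0,1]$ and $\alpha_*$ with
\begin{equation}\label{eq:c1}
\Lambda(P(r_0)+\alpha_*)\le\frac\eta2,\qquad 2\theta(W_0)\,\alpha_*\le\frac1{4N}.
\end{equation}
Next choose $0<\eps\le\eta/3$ such that Lemma~\ref{lem:move} applies to $W_0$, $W_1$ and their reverses for all radii up to $2\eps$, and such that
\begin{equation}\label{eq:c2}
\Gamma\omega(2\Lambda\eps)\le\frac{\eta r_0}4,\qquad
2\theta(W_0)P(2\Lambda\eps)+8\int_0^{\Lambda\eps}\frac{\dd r}{\omega(r)}\le\frac1{4N}.
\end{equation}
Cover $K$ by those balls $B(c,\eps)$ with $c\in\frac\eps n\mathbb Z^n$ that meet it. Color each ball by the residue of $nc/\eps$ modulo $5n$. There are $N$ colors. The doubled balls $B(c,2\eps)$ lie in $K^\eta$, and those of one color are disjoint. Let $E_l$ be the union of the balls $B(c,\eps)$ of color $l$, and take $\delta\le\eta$ from (F).

Now let $\alpha$ and $e$ be given, and write $e=e_1\circ\dots\circ e_N$. Each $e_l$ is a product of commuting elements of $\GG$, one supported in each ball of color $l$. Replace each of them by an approximation from (S). The resulting product $u\in\GG$ is as close to $e$ as we wish.

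\emph{One ball.} The factor of $u$ belonging to $B(c,\eps)$ is a rescaled copy of $\phi^W$ for some profile $W$. For an integer $k$, perform the following moves with center $c$, one after another:
\begin{enumerate}
\item the move with profile $W_0$ and radius $2\eps$;
\item the moves with profile $W_1$ and radii $\eps,\eps/2,\dots,2^{1-k}\eps$;
\item the move with profile $W$ and radius $2^{-k}\gamma\eps$;
\item the reverses of the moves in 1 and 2, in the opposite order.
\end{enumerate}
Steps 1 and 2 map $B(c,\eps)$ homothetically onto $B(c,2^{-k}\gamma\eps)$. The four steps together therefore perform exactly the required factor of $u$.

We have $\tilde P(R)\le2\int_{R/2}^R\dd r/\tilde\omega(r)$. By \eqref{eq:move} and \eqref{eq:two}, the total duration of steps 1, 2 and 4 is thus at most
\[
2\theta(W_0)\tilde P(2\Lambda\eps)+4\sum_{i\ge0}\tilde P(2^{-i}\Lambda\eps)
\le2\theta(W_0)\big(P(2\Lambda\eps)+\alpha\big)+8\int_0^{\Lambda\eps}\frac{\dd r}{\omega(r)}+\frac8{32N}\le\frac3{4N}.
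\]
This bound does not depend on $k$. As $\tilde P(0+)=0$, we can take $k$ so large that the move in step 3 has radius at most $\rho_0(W)$ and duration at most $1/(4N)$. The four steps then fit into a time interval of length $1/N$.

\emph{All balls.} Treat all balls of color $l$ during $[(N-l)/N,(N-l+1)/N]$. Let $v$ be the sum of the carried fields of all moves, and put $g=f+v$. Then $\phi^g=\phi^f\circ u$. Since $\phi_t$ preserves $K^\eta$, we have $g\in\F(K^\eta)$. The summands of $v$ have disjoint supports in space-time, so at most two of them contribute to a difference $v(z)-v(z')$. Lemma~\ref{lem:move} and \eqref{eq:c2} give
\[
\norm v\le\eta r_0/4,\qquad[v]_{\tilde\omega}\le4\Gamma .
\]
Let $r=|z-z'|$. For $0<r\le r_0$, \eqref{eq:invisible} and \eqref{eq:c1} yield
\[
|g(z)-g(z')|/\tilde\omega(r)\le\Lambda\tilde P(r_0)+4\Gamma\le4\Gamma+\eta .
\]
For $r_0\le r\le1$, we have $1/\tilde\omega(r)\le\tilde P(r_0)/r_0\le1/r_0$, and hence
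\[
|g(z)-g(z')|/\tilde\omega(r)\le[f]_\omega+\alpha\Lambda+2\norm v/r_0\le[f]_\omega+\eta .\qedhere
\]
\end{proof}

\section{Construction of the Osgood Modulus}\label{sec:modulus}

Each application of Proposition~\ref{prop:correction} adds $1/(32N)$ to $\int_0^1\dd r/\omega$, so infinitely many applications produce an Osgood modulus. A direct iteration would be circular: the accuracy $\delta$ required by the next step depends on the field that is supposed to achieve it. We therefore work with two fields and correct them in turn. Each correction achieves the accuracy required by the \emph{other} field, which is already known.

\begin{theorem}\label{th:compact}
For each $i\in\mathbb N_0$, let $\GG_i$ be an admissible group on $\R^n$, let $K_i$ be compact, and let $0<d_i\le1$. Let $\CC_i\subset\GG_i$ be compact under uniform convergence, and suppose that each of its members is a uniform limit of maps $\phi^f\in\GG_i$ with $f\in\F(K_i)$. Then there are an Osgood modulus $\omega\le\omega_0$ and constants $M_i$ such that every $\Psi\in\CC_i$ is the time-one map of a field supported in $[0,1]\times K_i^{d_i}$ with $[f]_\omega\le M_i$.
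\end{theorem}

\begin{proof}
For $j\ge i$, put $\eta_{ij}=2^{-j-1}d_i$, $K_{ii}=K_i$ and $K_{i,j+1}=(K_{ij})^{\eta_{ij}}$. All these sets lie in $K_i^{d_i}$. We construct non-Osgood moduli $\omega_0\ge\omega_1\ge\cdots$ and, for each $i$, a forest with finitely many nodes on each level $j\ge i$.

\emph{Nodes.} A node on level $j$ of the $i$-th forest is a pair $f^0,f^1\in\F(K_{ij})$ whose time-one maps $\phi^0,\phi^1$ lie in $\GG_i$. For $\Psi\in\CC_i$, define the residuals $e^0,e^1$ by
\begin{equation}\label{eq:residual}
\Psi=\phi^1\circ(\phi^0\circ e^0)=(\phi^1\circ e^1)\circ\phi^0 .
\end{equation}
They belong to $\GG_i$ and are supported in $K_{ij}$. As soon as $\omega_j$ is known, fix for every $f\in\F(K_{ij})$ numbers $\delta_{ij}(f)$ and $\alpha_{ij}(f)$ as provided by Proposition~\ref{prop:correction} for the data $\GG_i,\omega_j,K_{ij},f,\eta_{ij}$.

On level $j$, let $a\in\{0,1\}$ be the parity of $j$. The node is \emph{good} for $\Psi$ if
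\[
\norm{e^a-\id}<\delta_{ij}(f^a).
\]
The \emph{domain} of a node is the set of $\Psi\in\CC_i$ for which it and all its ancestors are good. It is open in $\CC_i$. We arrange that the domains on each level cover $\CC_i$.

\emph{Roots.} When $\omega_i$ is known, we start the $i$-th forest on level $i$. For $\Psi\in\CC_i$, take $f^a=0$ and choose $f^{1-a}\in\F(K_i)$ with $\phi^{1-a}\in\GG_i$ so close to $\Psi$ that the pair is good for $\Psi$. By compactness, the domains of finitely many such pairs cover $\CC_i$.

\emph{From level $j$ to level $j+1$.} The forests with $i\le j$ have finitely many nodes on level $j$ in total. Choose $0<\alpha_j\le2^{-j-1}$ such that all of them satisfy
\begin{equation}\label{eq:alpha}
\alpha_j\le\alpha_{ij}(f^a),\qquad\alpha_j\Lip(f^{1-a})\le\eta_{ij}.
\end{equation}
Define $\omega_{j+1}$ from $\omega_j$ by \eqref{eq:tilde} with $\alpha=\alpha_j$. The numbers $\delta_{i,j+1}(f^{1-a})$ are now determined.

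Let $\Psi$ lie in the domain of a node $(f^0,f^1)$ on level $j$. Keep $f^{1-a}$, and replace $f^a$ by a field $g$ from Proposition~\ref{prop:correction}, applied with $e=e^a$. As $\phi^g$ tends to $\phi^a\circ e^a$, both residuals of the new pair tend to the identity, by \eqref{eq:residual}. We can therefore choose $g$ so that the new residual $e^{1-a}$ is within $\delta_{i,j+1}(f^{1-a})$ of the identity. The new pair is then a child on level $j+1$ whose domain contains $\Psi$. We retain finitely many children whose domains cover $\CC_i$.

\emph{Bounds.} From parent to child, each field changes by at most $\eta_{ij}$ in the supremum norm. Hence $3+2\norm f$ is bounded by a constant $\Gamma_i$ for all fields in the $i$-th forest. Let $m_j$ be the largest seminorm $[f]_{\omega_j}$ on level $j$ of this forest. Proposition~\ref{prop:correction} for the corrected field, and \eqref{eq:invisible} and \eqref{eq:alpha} for the other one, give
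\[
m_{j+1}\le\max\{m_j,4\Gamma_i\}+\eta_{ij}.
\]
Thus $m_j\le M_i':=\max\{m_i,4\Gamma_i\}+1$ for all $j\geq i$.

\emph{The limit.} The moduli $\omega_j$ decrease to the function $\omega$ given by
\[
\frac1{\omega(r)}=\frac1{\omega_0(r)}+\frac1{32N}\sum_{j\ge0}\alpha_jr^{\alpha_j-1}.
\]
The series converges locally uniformly on $(0,1]$, so $\omega$ is a modulus. Each term of the series has integral one, so $\omega$ is Osgood.

Fix $\Psi\in\CC_i$. By K\"onig's lemma, there is an infinite branch $(f^0_j,f^1_j)_{j\ge i}$ of nodes that are good for $\Psi$. Along it, the fields converge uniformly to limits $f^0,f^1$. For $b\in\{0,1\}$ and $k\ge j$, we have $[f^b_k]_{\omega_j}\le[f^b_k]_{\omega_k}\le M_i'$. Letting first $k$ and then $j$ tend to infinity gives $[f^b]_\omega\le M_i'$.

By Osgood's theorem, the limit fields have unique solutions. By stability, the time-one maps of $f^b_j$ converge uniformly to that of $f^b$. On even levels, $\norm{e^0-\id}<\eta_{ij}\to0$, so \eqref{eq:residual} yields $\Psi=\phi^{f^1}\circ\phi^{f^0}$. The field $2f^0(2t,x)+2f^1(2t-1,x)$ proves the theorem with $M_i=8M_i'$.
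\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:family}]
Statement (b) implies (a) by \eqref{eq:ineq}, applied forward and backward in time. Under (a), the closure of $\mathcal S$ is a compact set of homeomorphisms by the Arzel\`a--Ascoli theorem. By (S), it satisfies the hypothesis of Theorem~\ref{th:compact} with $K_i$ a slightly larger closed ball. This gives (b), also for countably many sets at once. Finally, the compactly supported bi-H\"older homeomorphisms are the union over $k\in\mathbb N$ of the sets of $\Psi$ supported in $B(0,k)$ for which $\Psi$ and $\Psi^{-1}$ are H\"older continuous on that ball with exponent $1/k$ and constant $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:augmented}]
Use the layers $\lambda(x)=(x,0)$ and $\tilde\lambda(x,y)=y$. We move the coordinates $y_k$ from $0$ to $\Psi_k(x)$ one after another. Fix $k$, and let $\varrho:\X\times\R^{q-1}\to[0,\infty)$ be a proper continuous function of the remaining coordinates. Take a partition of unity $(\chi_l)_{l\ge0}$ with $\chi_l$ compactly supported in $\{|\varrho-l|<1\}$. Let $C_l$ bound $|\Psi_k|$ on the support of $\chi_l$. Choose a compactly supported $\frac12$-Lipschitz function $\sigma_l(y_k)\ge0$ with $\sigma_l\ge C_l$ on $[-C_l,C_l]$.

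Let $g_{kl}$ be the map \eqref{eq:trunc} in the coordinate $y_k$, with $u=\chi_l\Psi_k$ and $\sigma=\sigma_l$. It belongs to a group of type (II) and has compact support in $V_{kl}=\{|\varrho-l|<1\}\times\R$. The sets $V_{kl}$ with $l$ of one parity are disjoint and locally finite in $\X\times\R^q$. Applying first all $g_{kl}$ with even $l$, and then all with odd $l$, moves $y_k$ from $0$ to $\Psi_k(x)$.

By mollification, each singleton $\{g_{kl}\}$ satisfies the hypothesis of Theorem~\ref{th:compact} with $K_i^{d_i}\subset V_{kl}$. We obtain fields for all $g_{kl}$ with one Osgood modulus. Add those with the same $k$ and the same parity of $l$, and concatenate the $2q$ sums.
\end{proof}

\section{Open Domains and Dimension Four}\label{sec:open}

We need three further results from geometric topology.

\begin{theorem}[Isotopy Extension {\cite[Corollary~1.2]{EK}}]\label{th:ext}
Let $U\subset V\subset\R^n$ be open and $C\subset U$ compact. For every isotopy of embeddings $H_t:U\to V$ starting at the inclusion, there is a compactly supported isotopy of homeomorphisms of $V$, starting at the identity, which agrees with $H_t$ on $C$.
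\end{theorem}

\begin{theorem}[Bundle Theorem {\cite[Essay~II, \S1]{KS}}]\label{th:bundle}
A smooth submersion onto $[0,1]$ which is a trivial topological bundle, with fiber a manifold without boundary of dimension different from four, is a trivial smooth bundle. The fiber need not be compact.
\end{theorem}

\begin{theorem}[\cite{Kister,Kirby,Quinn}]\label{th:stable}
In every dimension, a continuous injection $\R^n\to\R^n$ is isotopic to the inclusion if and only if it preserves orientation.
\end{theorem}

The last statement combines Kister's theorem with the stable homeomorphism theorem.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Osgood's theorem shows that (c) implies (b). Under (b), the maps $H_t(x)=h_x(t)$ form an isotopy, which gives (a). The statement for $\X=\R^n$ is Theorem~\ref{th:stable}. It remains to derive (c) from (a).

Suppose first that $\Psi=A_1$, where $A_t$ is an isotopy of homeomorphisms of $\X$ with $A_0=\id$. Let $\varrho:\X\to[0,\infty)$ be proper and continuous. The map $(t,x)\mapsto A_t(x)$ is proper. Hence there are levels $0<a_1<a_2<\dots\to\infty$ such that the tracks of the compact sets $L_i=\varrho^{-1}(a_i)$ lie in disjoint open sets $V_i$ which are locally finite in $\X$.

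By Theorem~\ref{th:ext}, there is an isotopy $B_t$ of $\X$ which starts at the identity, has compact support within each $V_i$, is the identity elsewhere, and agrees with $A_t$ near each $L_i$. The isotopy $B_t^{-1}\circ A_t$ fixes a neighborhood of every $L_i$. It therefore restricts to a compactly supported isotopy of each $V_i'=\{a_{i-1}<\varrho<a_i\}$, where $a_0=-1$.

Each of the countably many restrictions $B_1|_{V_i}$ and $(B_1^{-1}\circ A_1)|_{V_i'}$ is thus the end of a compactly supported isotopy of an open set $V$. Subdividing that isotopy and applying (F), we write the restriction as a finite product of homeomorphisms supported in balls with closure in $V$. By (S), it satisfies the hypothesis of Theorem~\ref{th:compact}, as a singleton, with $K_i^{d_i}\subset V$. We obtain fields for all restrictions with one Osgood modulus $\omega\le\omega_0$. Their two locally finite sums lie in $C^\omega_{\rm loc}$ on $\R\times\X$ and have time-one maps $B_1^{-1}\circ A_1$ and $B_1$. The concatenation embeds $\Psi$ and vanishes for $t\notin(0,1)$.

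Now let $H_t$ be any isotopy from the inclusion to $\Psi$. By invariance of domain, $(t,x)\mapsto(t,H_t(x))$ is a homeomorphism onto an open subset of $[0,1]\times\R^n$. Theorem~\ref{th:bundle}, applied to the projection of this subset onto $[0,1]$, gives a smooth family of diffeomorphisms $G_t:\X\to H_t(\X)$ with $G_0=\id$. The first case applies to $A_t=G_t^{-1}\circ H_t$. Follow the resulting field by the smooth velocity field of $G_t$, reparametrized to be stationary near both ends. The concatenation lies in $C^\omega_{\rm loc}$ on an open subset of $\R\times\R^n$, and its time-one map is $G_1\circ A_1=\Psi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
A time-one map under Assumption~\ref{ass} is, on each compact $K\subset\X$, a uniform limit of diffeomorphisms of $\R^4$. To see this, cut off $f$ outside a compact neighborhood of the graphs of the solutions starting in $K$. These solutions remain unique. Then approximate the field in $L^1([0,1],C_0(\R^4,\R^4))$ by smooth compactly supported fields and use stability.

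There is an open set $R\subset\R^4$ which is homeomorphic but not diffeomorphic to $\R^4$ \cite{DF}. Let $\Theta:\R^4\to R$ be an orientation-preserving homeomorphism. Suppose that $\Theta$ were a uniform limit of diffeomorphisms on every closed ball. By degree theory, every compact subset of $R$ would lie in the interior of a smoothly embedded closed ball in $R$. An increasing union of such balls is diffeomorphic to $\R^4$ by the disc theorem \cite{Palais}, which is a contradiction.

So $\Theta$ cannot be approximated on some closed ball $D$. By Theorems~\ref{th:stable} and~\ref{th:ext}, it agrees on $D$ with the end of a compactly supported isotopy of $\R^4$. Conjugate by a similarity so that $D$ and the support of this isotopy lie in a ball inside $\X$.
\end{proof}

\section{Conclusion and Outlook}

Outside dimension four, Osgood's condition does not restrict the embedding capability of neural ODEs. Every time-one map of a Carath\'eodory field with unique solutions is also the time-one map of an Osgood field, and these maps are characterized by isotopy. For maps supported in a ball, the equicontinuity that follows from Osgood's inequality is also sufficient for a common Osgood bound.

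Two questions remain open here. Our modulus is obtained by compactness, and we have no explicit formula for it, even for bi-Lipschitz targets. In dimension four, approximability by diffeomorphisms is necessary for an embedding, and we do not know whether it is sufficient for compactly supported homeomorphisms.

\begin{thebibliography}{99}\small
\bibitem{AB} L.~Ambrosio and P.~Bernard. Uniqueness of signed measures solving the continuity equation for Osgood vector fields. \emph{Rend. Lincei Mat. Appl.} 19, 2008.
\bibitem{BV} M.~Bruveris and F.-X.~Vialard. On completeness of groups of diffeomorphisms. \emph{J. Eur. Math. Soc.} 19, 2017.
\bibitem{CaiTai} Y.~Cai and X.-C.~Tai. Universal approximation by neural flows with separation structure. arXiv:2612.39034, 2026.
\bibitem{Chen} R.~T.~Q.~Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. \emph{NeurIPS}, 2018.
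\bibitem{CL} E.~A.~Coddington and N.~Levinson. \emph{Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.
\bibitem{CK} R.~Colombo and A.~Kumar. Sharpness of the Osgood criterion for the continuity equation with divergence-free vector fields. arXiv:2601.12096, 2026.
\bibitem{Connell} E.~H.~Connell. Approximating stable homeomorphisms by piecewise linear ones. \emph{Ann. of Math.} 78, 1963.
\bibitem{DF} S.~De~Michelis and M.~H.~Freedman. Uncountably many exotic $\R^4$'s in standard 4-space. \emph{J. Differential Geom.} 35, 1992.
\bibitem{DS} S.~K.~Donaldson and D.~P.~Sullivan. Quasiconformal 4-manifolds. \emph{Acta Math.} 163, 1989.
\bibitem{Dupont} E.~Dupont, A.~Doucet, and Y.~W.~Teh. Augmented neural ODEs. \emph{NeurIPS}, 2019.
\bibitem{EK} R.~D.~Edwards and R.~C.~Kirby. Deformations of spaces of imbeddings. \emph{Ann. of Math.} 93, 1971.
\bibitem{Erdos} P.~Erd\H{o}s. Representations of real numbers as sums and products of Liouville numbers. \emph{Michigan Math. J.} 9, 1962.
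\bibitem{Kelliher} J.~P.~Kelliher. On the flow map for 2D Euler equations with unbounded vorticity. \emph{Nonlinearity} 24, 2011.
\bibitem{Kirby} R.~C.~Kirby. Stable homeomorphisms and the annulus conjecture. \emph{Ann. of Math.} 89, 1969.
\bibitem{KS} R.~C.~Kirby and L.~C.~Siebenmann. \emph{Foundational Essays on Topological Manifolds, Smoothings, and Triangulations}. Princeton University Press, 1977.
\bibitem{Kister} J.~M.~Kister. Microbundles are fibre bundles. \emph{Ann. of Math.} 80, 1964.
\bibitem{KK} C.~Kuehn and S.-V.~Kuntz. Embedding capabilities of neural ODEs. arXiv:2308.01213, version of November 2026.
\bibitem{Mann} K.~Mann. Automatic continuity for homeomorphism groups and applications. \emph{Geom. Topol.} 20, 2016.
\bibitem{Mueller} S.~M\"uller. Uniform approximation of homeomorphisms by diffeomorphisms. \emph{Topology Appl.} 178, 2014.
\bibitem{Munkres} J.~Munkres. Obstructions to the smoothing of piecewise-differentiable homeomorphisms. \emph{Ann. of Math.} 72, 1960.
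\bibitem{Osgood} W.~F.~Osgood. Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung. \emph{Monatsh. Math. Phys.} 9, 1898.
\bibitem{Palais} R.~S.~Palais. Extending diffeomorphisms. \emph{Proc. Amer. Math. Soc.} 11, 1960.
\bibitem{Quinn} F.~Quinn. Ends of maps III: dimensions 4 and 5. \emph{J. Differential Geom.} 17, 1982.
\bibitem{Reimann} H.~M.~Reimann. Ordinary differential equations and quasiconformal mappings. \emph{Invent. Math.} 33, 1976.
\bibitem{Teshima} T.~Teshima, K.~Tojo, M.~Ikeda, I.~Ishikawa, and K.~Oono. Universal approximation property of neural ordinary differential equations. arXiv:2012.02414, 2020.
\bibitem{Zhang} H.~Zhang, X.~Gao, J.~Unterman, and T.~Arodz. Approximation capabilities of neural ODEs and invertible residual networks. \emph{ICML}, 2020.
\end{thebibliography}

\end{document}
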